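# Chirp-like model and its estimation from few periodogram ordinates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The frequencies and frequency rates of the chirp-like model are usually located by evaluating the periodogram at about $n$ points and a periodogram-type function at about $n^2$ points. We ask how many evaluations are needed if each point may be chosen after seeing the earlier values. For typical parameter values, the answer is of exact order $\log\log n$. This many ordinates give estimators with the least squares rates $n^{-3/2}$ and $n^{-5/2}$, under stationary noise with finite variance. The periodogram-type function is needed even for the sinusoids: no consistent frequency estimator can be built from $o(n^{1/3}/\log n)$ ordinates of the ordinary periodogram.

## 1 Introduction

Sums of sinusoids are the standard description of periodic data. To allow for changing frequencies, Grover, Kundu and Mitra [3] added purely quadratic phases and obtained the *chirp-like model*. With $e(x)=e^{2\pi ix}$ and frequencies measured in cycles, it reads

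$$y(t)=\sum_{j=1}^p 2\,\mathrm{Re}\{\mu_j e(\alpha_j^0t)\}+\sum_{k=1}^q 2\,\mathrm{Re}\{\nu_k e(\beta_k^0t^2)\}+X(t),\qquad t=1,\dots,n. \tag{1}$$

The $\mu_j$ and $\nu_k$ are complex amplitudes, the $\alpha_j^0$ are frequencies, the $\beta_k^0$ are frequency rates, and $X(t)$ is noise.

Least squares fitting needs accurate initial values; see Rice and Rosenblatt [10]. In [3] these come from the *periodogram* $I_1=|J_1|^2$ and the *periodogram-type function* $I_2=|J_2|^2$, where

$$J_1(\alpha)=\frac1{\sqrt n}\sum_{t=1}^n y(t)e(-\alpha t),\qquad J_2(\beta)=\frac1{\sqrt n}\sum_{t=1}^n y(t)e(-\beta t^2).$$

The main peaks have widths $n^{-1}$ and $n^{-2}$, so grids of $n$ and $n^2$ points are searched. The full chirp model uses a grid of $n^3$ points, and this comparison is a main argument for (1). Mittal *et al.* [7] also prescribe $n^2$ points for the elementary chirp model. Other methods, such as those of Djurić and Kay [2] and Peleg and Porat [8], avoid this search by transforming the data nonlinearly. The number of ordinates of $I_1$ and $I_2$ that is actually needed does not seem to have been studied.

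We show that it is of order $\log\log n$. A component with rate $\beta^0$ gives $I_2$ a side peak of height about $n/r$ at $\beta^0+a/r$, for every reduced fraction with odd $r$. These peaks are classical in number theory; see Hardy and Littlewood [4] and Vaughan [12]. We use the positions of three low peaks to predict those of much higher ones, and so climb to the main peak. A second climb finds the sinusoids, because $I_2$ near $1/r$ responds to a frequency $\alpha^0$ when $r\alpha^0$ is close to an integer. We also prove that $I_1$ admits no such shortcut.

The closest earlier work is in adaptive sensing. Indyk, Price and Woodruff [6] locate a spike in noise with $O(\log\log n)$ freely designed linear measurements. The idea of using what has been learnt to raise the next signal-to-noise ratio to a higher power is theirs. Price and Woodruff [9] proved a matching lower bound, and our Theorem 3 adapts their argument. Restricting the measurements can destroy the gain from adaptivity. For example, sparse Fourier recovery needs at least order $\log n/\log\log n$ adaptively chosen time samples (Hassanieh *et al.* [5]); see also Davenport *et al.* [1]. Here the unrestricted optimum is attained by measurements that carry no phase and come from two fixed one-parameter families.

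Section 2 gives the two algorithms and the lower bounds for the one component model. Section 3 treats model (1) and contains the main theorem. Section 4 concludes, and the proofs are in the appendices.

## 2 One Component Chirp-like Model

In this section $p=q=1$ and subscripts are dropped. We state the assumptions for general $p$ and $q$.

**Assumption 1.** $X(t)=\sum_{j\in\mathbb Z}a(j)\epsilon(t-j)$, where the $\epsilon(t)$ are i.i.d. with mean zero and variance $\sigma^2$, and $\sum|a(j)|<\infty$.

**Assumption 2.** The $\alpha_j^0$ and $\beta_k^0$ are independent, uniform on $(0,1/2)$, and independent of the noise. The amplitudes are fixed and unknown. We know $p$, $q$ and a constant $M$ such that $1/M\le|\mu_j|,|\nu_k|\le M$ and $\sigma\sum|a(j)|\le M$.

Assumption 2 specifies what we mean by typical parameters. A *procedure* sees the data only through ordinates of $I_1$ and $I_2$. It may be randomised, and each argument may depend on the earlier ordinates. All ordinates come from the same data set, so repeating one gives no new information.

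We write $\|x\|$ for the distance from $x$ to the nearest integer. Fix a sufficiently small absolute constant $\kappa\le1/100$ and a large constant $Z_*$. Define *levels* $Z_0<\dots<Z_L$ by

$$Z_L=n,\qquad Z_{l+1}=Z_l^{1+\kappa},\qquad Z_*\le Z_0<Z_*^{1+\kappa}.$$

Then $L=O(\log\log n)$. Put $R_l=n/Z_l$ and $N_l=Z_l^\kappa$.

Given a function $f\ge0$, an estimate $\hat s$ and a width $h$, a *centroid step* does the following. It takes the multiple $z$ of $h$ nearest to $\hat s$, puts $z_\pm=z\pm3h$, and replaces $\hat s$ by

$$\frac{z_+f(z_+)+z_-f(z_-)}{f(z_+)+f(z_-)}.$$

Each algorithm below is run from finitely many starting values. A run is abandoned if one of its steps is impossible.

### 2.1 Locating the Frequency Rate

Draw $b_*$ uniformly from $[0,1)$ and let $\Delta=b_*-\beta^0$. The side peaks are described by the unknown lattices

$$\Lambda_l=\{(r/R_l,\;R_l(a-r\Delta))^T:\ a,r\in\mathbb Z\},$$

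which have covolume one. If a lattice vector has slope $s$, then

$$\beta^0+a/r=b_*+s/R_l^2. \tag{2}$$

A *frame* of $\Lambda_l$ is a matrix $\mathbf B=(v\ \ w)$ of determinant one with columns in $\Lambda_l$, such that $r$ is odd for $v$ and even for $w$. Then $v$, $v+w$ and $v+2w$ correspond to reduced fractions with odd denominators.

For any matrix $(v\ \ w)$ and $i=0,1,2$, let $\rho_i$ and $s_i$ be the first coordinate and the slope of $v+iw$. Call the matrix *$T$-regular* if its entries are at most $T$ in absolute value and all $|\rho_i|\ge1/T$. For a frame, $s_{i'}-s_i=(i'-i)/(\rho_i\rho_{i'})$. Hence the slopes determine the frame up to sign:

$$\rho_0=\left\{\frac{2(s_2-s_1)}{(s_1-s_0)(s_2-s_0)}\right\}^{1/2},\quad \rho_1=\frac1{\rho_0(s_1-s_0)},\quad v=\rho_0\binom1{s_0},\quad w=\rho_1\binom1{s_1}-v. \tag{3}$$

**Step 1:** Start one run from each member $\hat{\mathbf B}_0$ of a grid of mesh $Z_0^{-5/3}$ in the matrices with entries in $[-N_0,N_0]$.

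**Step 2:** At level $l$, apply a centroid step to each of the three slopes of $\hat{\mathbf B}_l$, with $h=Z_l^{-3/2}$ and $f(z)=I_2(b_*+z/R_l^2)$. Insert the results in (3) to obtain $\tilde{\mathbf B}_l$.

**Step 3:** If $l<L$, choose $\gamma\in SL_2(\mathbb Z)$, with even upper right entry and entries bounded by $N_{l+1}^4$, such that

$$\hat{\mathbf B}_{l+1}=\mathrm{diag}(N_l,1/N_l)\,\tilde{\mathbf B}_l\,\gamma$$

is $N_{l+1}$-regular. Return to Step 2 at level $l+1$.

**Step 4:** Round the first row of $\tilde{\mathbf B}_L$ to integers $(r',r'')$. Choose integers with $m'r'+m''r''=1$ and $|m'|,|m''|\le2N_L$. Let $\hat\beta$ be $b_*$ plus the second coordinate of $\tilde{\mathbf B}_L(m',m'')^T$.

**Step 5:** Put $H=n^{3/10}$. While $H\ge Z_*$, apply a centroid step to $\hat\beta$ with $f=I_2$ and $h=H/n^2$, and replace $H$ by $H^{2/3}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\eta>0$. There are constants $Z_*$ and $C$ such that, for large $n$, this algorithm uses at most $C\log\log n$ ordinates and returns at most $C$ points. With probability at least $1-\eta$, one of them satisfies $\|\hat\beta-\beta^0\|\le Cn^{-2}$.*

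*Proof.* See Appendix B.1.

### 2.2 Locating the Frequency

Put $Q_{L+1}=Q_L=1$ and $Q_{l-1}=g_lQ_l+Q_{l+1}$, where $g_l$ is the least positive even integer giving $Q_{l-1}\ge R_{l-1}$. By induction, for large $Z_*$ the $Q_l$ are odd, $R_l\le Q_l\le2R_l$ and $g_l\le2N_{l-1}$. The numbers $\omega_l=Q_l\alpha^0$ satisfy

$$\omega_l=\omega_{l-2}-g_{l-1}\omega_{l-1},\qquad \omega_L=\alpha^0.$$

We estimate them in turn, modulo one.

**Step 1:** Start one run from each pair $(\tilde\omega_0,\tilde\omega_1)$ in a grid of mesh $1/Z_1$ in $[0,1)^2$. Carry out Steps 2 and 3 for $l=2,\dots,L$, with $W=Z_l^{1/19}$.

**Step 2:** Put $\hat\omega=\tilde\omega_{l-2}-g_{l-1}\tilde\omega_{l-1}$. Find the least odd $m\in[W^7,2W^7]$ for which the fractional part $\{m\hat\omega\}$ lies in $[W^{-6},2W^{-6}]$. Put $r=mQ_l$ and $\hat\theta=n\{m\hat\omega\}/r$.

**Step 3:** With $h=W^4$, $z_1=h(\lfloor\hat\theta/h\rfloor-2)$ and $z_2=z_1-h$, compute

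$$P_i=I_2\Big(\frac1r+\frac{z_i}{2n^2}\Big)^{-1/2},\qquad \tilde\theta=z_1+\frac{hP_1}{P_2-P_1},\qquad \tilde\omega_l=\hat\omega+\frac{Q_l}{n}(\tilde\theta-\hat\theta).$$

**Step 4:** Obtain $\hat\alpha$ from $\tilde\omega_L$ by one centroid step of width $n^{-5/6}$, with $f(z)=\{I_1(z)+I_1(z+\tfrac1{2n})\}^{1/2}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\eta>0$. There are constants $Z_*$ and $C$ such that, for large $n$, this algorithm uses at most $C\log\log n$ ordinates of $I_2$ and $C$ ordinates of $I_1$, and returns at most $C$ points. With probability at least $1-\eta$, one of them satisfies $\|\hat\alpha-\alpha^0\|\le C/n$.*

*Proof.* See Appendix B.2.

### 2.3 Lower Bounds

In the next two theorems Assumption 2 holds and the noise is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. They remain true if the procedure is told all parameters except the one being estimated.

**Theorem 3.** *Let $\lambda$ be $\alpha^0$ or $\beta^0$. If a procedure using $K$ ordinates achieves $P(|\hat\lambda-\lambda|\le1/n)\ge\eta$, then*

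$$K\ge\tfrac12\log_2\log n-C.$$

*If its arguments are chosen in advance, then $K\ge c\log n-C$. The positive constants $c,C$ depend only on $\eta$, $M$ and $\sigma$.*

*Proof.* See Appendix B.3.

**Theorem 4.** *Suppose a procedure uses $K=o(n^{1/3}/\log n)$ ordinates, all from $I_1$. Then the joint law of $\alpha^0$ and the output is within $o(1)$, in total variation, of a law under which they are independent. In particular, $\alpha^0$ cannot be estimated consistently.*

*Proof.* See Appendix B.3.

## 3 Multiple Component Chirp-like Model

The proofs of Theorems 1 to 4 apply to each component of (1). Thus the two algorithms give bounded lists containing approximations to all frequencies (list 1) and all frequency rates (list 2). The lists also contain false points, and a side peak of a strong component can exceed the main peak of a weak one. We now select and refine the correct points.

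Let

$$F(\theta,x)=\int_0^1e(\theta u+xu^2)\,du,\qquad \Phi_1(x)=|F(x,0)|,\qquad \Phi_2(x)=|F(0,x)|.$$

Each $\Phi_i$ is the modulus of the characteristic function of a bounded, absolutely continuous random variable. We can therefore fix $h_0\in(0,1/4)$ with $(\log\Phi_i)''<0$ on $[-2h_0,2h_0]$, and then $\varepsilon_0>0$ with

$$\min_{|x|\le\varepsilon_0}\Phi_i(x)>\max\Big\{\sqrt{2/3},\ \sup_{|x|\ge h_0}\Phi_i(x)\Big\},\qquad i=1,2. \tag{4}$$

Define the following subsets of $\mathbb R/\mathbb Z$:

$$\mathcal M_1(c)=\{u:\|u\|\le cn^{-1/2}\},\qquad \mathcal M_2(c)=\bigcup_{1\le a\le r\le n^{1/4}}\{u:\|u-a/r\|\le cn^{-7/4}\}.$$

**Step 1:** Replace each point of list $i$ by a grid of mesh $\varepsilon_0n^{-i}$ covering its $Cn^{-i}$-neighbourhood, with $C$ from Theorems 1 and 2. Remove from list 2 the points in $\mathcal M_2(1)$. Evaluate $I_i$ on list $i$.

**Step 2:** Select the point $b$ of list $i$ with the largest ordinate, and remove all points in $\pm b+\mathcal M_i(2)$. Do this $p$ times for list 1 and $q$ times for list 2.

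**Step 3:** For each selected $b$, find the $\hat x\in[-h_0,h_0]$ minimising

$$\left|\log\frac{\Phi_i(\hat x+h_0)}{\Phi_i(\hat x-h_0)}-\frac12\log\frac{I_i(b+h_0n^{-i})}{I_i(b-h_0n^{-i})}\right|,$$

and return $\|b-\hat xn^{-i}\|$.

**Theorem 5.** *Let Assumptions 1 and 2 hold and let $\eta>0$. There are constants $Z_*$ and $C$, depending only on $\eta,p,q,M$, such that for large $n$ the complete procedure uses at most $C\log\log n$ ordinates. With probability at least $1-\eta$, its outputs can be labelled so that*

$$\max_j|\hat\alpha_j-\alpha_j^0|\le Cn^{-3/2},\qquad \max_k|\hat\beta_k-\beta_k^0|\le Cn^{-5/2}.$$

*Proof.* See Appendix C.

By Theorem 3, the order $\log\log n$ is optimal. An ordinate costs $O(n)$ arithmetic operations, and exhaustive searches for $\gamma$ and $m$ cost $o(n)$. The whole procedure therefore takes $O(n\log\log n)$ operations.

## 4 Conclusion

For typical parameters, order $\log\log n$ adaptively chosen ordinates are necessary and sufficient to estimate all nonlinear parameters of the chirp-like model at the least squares rates. The saving comes from the side peaks of $I_2$, which locate the sinusoids as well as the chirps.

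The results are asymptotic. The constants are very large, and no numerical study has been made. The guarantee is an average over the parameters, and the exceptional parameter set may change with $n$. We do not claim that the exponent $1/3$ in Theorem 4, or the bound for fixed grids in Theorem 3, is sharp.

## Appendix A Some Preliminary Results

Here $p$ and $q$ are arbitrary. Unless stated otherwise, constants in $O(\cdot)$ and $\ll$ depend only on $p,q,M$, and not on $Z_*$. Put

$$\Theta(\alpha,\beta)=\frac1{\sqrt n}\sum_{t=1}^ne(\alpha t+\beta t^2),\qquad G(c,a;r)=\sum_{t=1}^re\Big(\frac{ct+at^2}r\Big).$$

For $(a,r)=1$ it is classical that $|G|\le\sqrt{2r}$, and that $|G|=\sqrt r$ when $r$ is odd.

**Lemma 1.** *If $1\le r\le n$, $(a,r)=1$, $c\in\mathbb Z$, $|\theta|\le n/(2r)$ and $|x|\le n/r$, then*

$$\Theta\Big(\frac cr+\frac\theta n,\ \frac ar+\frac x{n^2}\Big)=\frac{\sqrt n}{r}\,G(c,a;r)F(\theta,x)+O(1).$$

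*Proof.* This is Theorem 8 of Vaughan [12], whose error term for the unnormalised sum is $O(r^{1/2}(1+|x|)^{1/2})$. ∎

**Lemma 2.**

(a) *$F(\theta,x)\ll|x|^{-1/2}$, and $|F(0,x)|=(8|x|)^{-1/2}+O(1/|x|)$.*

(b) *If $0<d<\theta$ and $2x=\theta-d$, then*

$$|F(\theta,-x)|=\frac1{2\pi d}+O\Big(\frac1\theta+\frac\theta{d^3}\Big),\qquad F(-\theta,-x)\ll\frac1\theta.$$

*Proof.* The first bound in (a) is the second derivative test. The Fresnel integral $\int_0^\infty e(xu^2)\,du$ has modulus $(8|x|)^{-1/2}$, and its part over $[1,\infty)$ is $O(1/|x|)$.

For (b), let $\varphi(u)=\theta u-xu^2$, so that $\varphi'$ decreases from $\theta$ to $d$. Integration by parts gives boundary terms of moduli $1/(2\pi d)$ and $1/(2\pi\theta)$, and a constant multiple of $\int e(\varphi)\varphi''/\varphi'^2$. Since $\varphi''/\varphi'^3$ is monotone, a second integration by parts bounds this integral by $O(\theta/d^3)$. The last bound is the first derivative test. ∎

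For given $j$ and $k$, define the remainders

$$\xi(u)=J_2(\beta_k^0+u)-\nu_k\Theta(0,-u),\qquad \chi(u)=J_1(\alpha_j^0+u)-\mu_j\Theta(-u,0),$$

$$\zeta(u)=J_2(u)-\mu_j\Theta(\alpha_j^0,-u)-\bar\mu_j\Theta(-\alpha_j^0,-u).$$

The function $\zeta$ is independent of $\alpha_j^0$.

**Lemma 3.**

(a) *$E|\xi(u)|^2+E|\zeta(u)|^2\ll1$, uniformly in non-random $u$.*

(b) *For $T\ge1$, $E\sup_{|x|\le T}\{|\xi(x/n^2)|^2+|\chi(x/n)|^2\}\ll T$.*

(c) *The contributions of $X$ to $J_1$ and $J_2$ are uniformly $O_P(\sqrt{\log n})$.*

*Proof.* Each remainder is a noise term plus at most $2(p+q)$ sums of the form $n^{-1/2}\sum c_te(m_t\lambda)$. Here $\lambda$ is one of the uniform parameters, the $m_t$ are distinct integers, and the $c_t$ are independent of $\lambda$ and bounded by $M$. For the conjugate of the removed term, $m_t=-2t^2$ in $\xi$ and $m_t=-2t$ in $\chi$. By Parseval's identity each such sum has mean square at most $2M^2$. The covariance matrix of the noise has norm at most $M^2$, which bounds the noise term. This proves (a), and the same bound for $\chi$.

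Differentiating in $x$ multiplies each summand by a factor of modulus at most $2\pi$. So the derivatives also have bounded mean square, and (b) follows from $\sup|f|^2\ll\int_{-T}^T(|f|^2+|f'|^2)$.

For independent random signs, the Salem–Zygmund inequality [11] gives

$$E\sup_u\Big|\sum\pm c_te(m_tu)\Big|\ll\Big(\log n\sum|c_t|^2\Big)^{1/2}\qquad\text{when }|m_t|\le n^2.$$

By symmetrisation, $E\sup_u|\sum_t\epsilon(t-j)e(m_tu)|\ll\sigma\sqrt{n\log n}$. Summing with weights $|a(j)|$ proves (c). ∎

**Lemma 4.** *Suppose $|\hat s-s|\le h$ and $f(z_\pm)=A(1+O(\varepsilon))/|z_\pm-s|$, where $A>0$ and $\varepsilon$ is small. Then the centroid step returns $s+O(\varepsilon h)$.*

*Proof.* Both $z_+-s$ and $s-z_-$ lie in $[3h/2,9h/2]$. Hence $\sum_\pm(z_\pm-s)f(z_\pm)=O(A\varepsilon)$, while $\sum_\pm f(z_\pm)\gg A/h$. ∎

**Lemma 5.** *If $\Lambda_l$ has no non-zero vector shorter than $32/N$, then it has an $(N/2)$-regular frame.*

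*Proof.* The lengths of a reduced basis have product at most 2, so both are at most $N/16$. The two values of $r$ are not both even. Subtracting one basis vector from the other, reordering, and changing a sign as necessary, we get a frame $(v\ \ w)$ with lengths at most $N/8$. Its determinant is one, so $\max(|v_1|,|w_1|)\ge4/N$.

Replace $v$ by $v+w$ if $v_1w_1\ge0$, and by $v-3w$ otherwise. The new frame has all $|\rho_i|\ge4/N$ and entries bounded by $N/2$. ∎

## Appendix B One Component Chirp-like Model

In B.1 and B.2 all other components enter only through Lemma 3, so the proofs hold for any one component of (1).

### B.1 Proof of the result for the frequency rate

*Proof of Theorem 1.* There are boundedly many runs. Each uses six ordinates per level and $O(\log\log n)$ ordinates in Step 5. It remains to show that one run succeeds.

At level $l$ write $Z,R,N$ for $Z_l,R_l,N_l$, and let $h=Z^{-3/2}$. Call the level *good* if:

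1. $\Lambda_l$ has no non-zero vector shorter than $32/N$;
2. $|\xi(\Delta+z/R^2)|\le N^3$ for every multiple $z$ of $h$ lying within $5h$ of the slope of a vector of $\Lambda_l$ with $r\neq0$ and coordinates bounded by $6N$.

Modulo one, $\Delta$ is uniform and independent of the parameters and the noise. It is therefore independent of the 1-periodic function $\xi$, and it determines $\Lambda_l$.

If condition 1 fails, then $\|r\Delta\|\le32/(NR)$ for some $1\le r\le32R/N$, since non-zero vectors with $r=0$ have length at least $R\ge1$. This has probability $O(N^{-2})$. If condition 1 holds, then condition 2 involves $O(N^4)$ points determined by $\Delta$. By Lemma 3(a) it fails with probability $O(N^{-2})$. So for large $Z_*$, all levels are good with probability at least $1-\eta/2$. We work on this event.

We prove by induction that one run has the following property at every level:

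$$\hat{\mathbf B}_l\text{ is entrywise within }Z_l^{-5/3}\text{ of a }2N_l\text{-regular frame }\mathbf B_l\text{ of }\Lambda_l. \tag{5}$$

For $l=0$ this follows from Lemma 5 and the choice of starting values.

Below, $N^{O(1)}$ denotes a power of $N$ with an absolute exponent, independent of $\kappa$. For a $2N$-regular frame,

$$\frac1{2N}\le|\rho_i|\le6N,\qquad |s_i|\le12N^2,\qquad |s_i-s_{i'}|\ge\frac1{36N^2}\quad(i\ne i').$$

Consequently, computing the slopes from the matrix, or the matrix from (3), magnifies small errors by at most $N^{O(1)}$. For small $\kappa$, (5) therefore places the slopes of $\hat{\mathbf B}_l$ within $h$ of those of $\mathbf B_l$.

Let $s$ be one of the three true slopes and $a/r$ its fraction, with $r>0$. Then $r$ is odd and $n/r=Z/|\rho_i|\ge Z/(6N)$. By (2), the centroid step evaluates $I_2$ at $\beta^0+a/r+x/n^2$, where $x=Z^2(z_\pm-s)$ and $|x|\asymp Z^{1/2}$. Lemmas 1 and 2(a) and condition 2 give

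$$|J_2|=|\nu|\sqrt{\frac n{8r|x|}}\,\big(1+O(Z^{-1/4})\big)+O(N^3).$$

The main term is $\gg Z^{1/4}N^{-1/2}$, so Lemma 4 applies with $\varepsilon=N^4Z^{-1/4}$. The new slopes have error $O(N^4Z^{-7/4})$. After replacing $\mathbf B_l$ by the frame $-\mathbf B_l$ if necessary,

$$\tilde{\mathbf B}_l\text{ is entrywise within }N^{O(1)}Z^{-7/4}\text{ of }\mathbf B_l. \tag{6}$$

Suppose $l<L$. Then $\mathbf B'=\mathrm{diag}(N,1/N)\mathbf B_l$ is a frame of $\Lambda_{l+1}$ with entries bounded by $2N^2$. The frames of $\Lambda_{l+1}$ are exactly the matrices $\mathbf B'\gamma$, where $\gamma\in SL_2(\mathbb Z)$ has even upper right entry. By Lemma 5 one of them is $(N_{l+1}/2)$-regular, and its $\gamma$ has entries bounded by $2N^2N_{l+1}\le N_{l+1}^4$.

For every $\gamma$ with entries bounded by $N_{l+1}^4$, (6) shows that the matrix formed in Step 3 differs from $\mathbf B'\gamma$ by at most

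$$N^{O(1)}Z^{-7/4}\le Z_{l+1}^{-5/3},$$

provided $\kappa$ is small. Hence Step 3 can be carried out, and any $\gamma$ it accepts makes $\mathbf B_{l+1}=\mathbf B'\gamma$ a $2N_{l+1}$-regular frame. This proves (5) at level $l+1$.

Since $R_L=1$, the first row of $\mathbf B_L$ consists of two coprime integers, and by (6) rounding recovers them. Then $\mathbf B_L(m',m'')^T=(1,a-\Delta)^T$ for some integer $a$. So Step 4 gives

$$\|\hat\beta-\beta^0\|\le N_L^{O(1)}n^{-7/4}\le n^{-17/10}.$$

By Lemma 3(b), with probability tending to one, $|\xi(x/n^2)|\le n^{1/5}$ for all $|x|\le5n^{3/10}$. Suppose the current error in Step 5 is at most $H/n^2$. The next two arguments are $\beta^0+x/n^2$ modulo one, with $|x|\asymp H$. Lemma 1 with $r=1$ and Lemma 2(a) give

$$|J_2|=|\nu|\sqrt{\frac n{8|x|}}\,\big(1+O(H^{-1/2}+n^{-3/10}H^{1/2})\big).$$

The relative error is $O(H^{-1/2})$ because $H\le n^{3/10}$. By Lemma 4 the new error is $O(H^{1/2})/n^2$, which is at most $H^{2/3}/n^2$ when $H\ge Z_*$. The final error is thus at most $Z_*/n^2$. ∎

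### B.2 Proof of the result for the frequency

*Proof of Theorem 2.* Each of the boundedly many runs uses two ordinates of $I_2$ per level, and four of $I_1$. At level $l\ge2$ put $W=Z_l^{1/19}$, $h=W^4$ and $\mathcal A=[W^{-6},2W^{-6}]$. Call the level *good* if:

1. some odd $m\in[W^7,2W^7]$ has $\{m\omega_l\}\in\mathcal A$;
2. no positive $m\le2W^7$ has $m\omega_l$ within $2W^{-8}$ of an endpoint of $\mathcal A$, modulo one;
3. for the least $m$ in condition 1, with $r=mQ_l$ and $\theta=n\{m\omega_l\}/r$, we have $|\zeta(1/r+z/(2n^2))|\le W$ whenever $z$ is a multiple of $h$ and $h\le\theta-z\le5h$.

Every non-zero integer multiple of $\alpha^0$ has density at most 2 modulo one. By Dirichlet's theorem there is a reduced fraction $a/b$ with $b\le W^7/2$ and $|2b\omega_l-a|\le2W^{-7}$. The probability that $b\le4W^6$ is $O(1/W)$.

If $b>4W^6$, take $b$ consecutive odd numbers $m$ in $[W^7,2W^7]$. Modulo one, the points $m\omega_l$ are obtained from a translate of $b^{-1}\mathbb Z$ by moving each point at most $1/b$. They meet every arc of length $3/b$, so condition 1 holds.

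Condition 2 fails with probability $O(W^7W^{-8})$. Condition 3 involves at most five points, all determined by $\alpha^0$, so it fails with probability $O(W^{-2})$ by Lemma 3(a). Thus, for large $Z_*$, all levels are good with probability at least $1-\eta/2$.

On this event we show that one run satisfies $\|\tilde\omega_l-\omega_l\|\ll Z_l^{-16/19}$ for all $l$. Step 1 ensures this for $l=0,1$. If it holds at levels $l-2$ and $l-1$, then

$$\|\hat\omega-\omega_l\|\le O\big(N_lZ_{l-2}^{-16/19}\big)\le W^{-15},$$

because $\kappa\le1/100$ and $Z_*$ is large. By condition 2, Step 2 selects the $m$ of condition 3. It follows that

$$\omega_l\equiv\hat\omega+\frac{Q_l}n(\theta-\hat\theta)\pmod 1,\qquad |\theta-\hat\theta|\le Z_lW^{-15}=h.$$

Put $d_i=\theta-z_i$. Then $d_1\in[h,4h]$ and $d_2=d_1+h$.

We have $\alpha^0=c/r+\theta/n$ for an integer $c$, where $r$ is odd, $n/r\asymp W^{12}$ and $\theta\asymp W^6$. Apply Lemmas 1 and 2(b) to the terms with frequencies $\pm\alpha^0$, and condition 3 to the rest. This gives

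$$\Big|J_2\Big(\frac1r+\frac{z_i}{2n^2}\Big)\Big|=|\mu|\sqrt{\frac nr}\Big(\frac1{2\pi d_i}+O(W^{-6})\Big)+O(W).$$

The main term is of order $W^2$. So $P_i=Ad_i(1+O(1/W))$, with the same $A>0$ for $i=1,2$. Hence $\tilde\theta=\theta+O(W^3)$ and $\|\tilde\omega_l-\omega_l\|\ll W^{-16}$. The constant does not depend on the constant in the induction hypothesis, which closes the induction.

In particular, $\|\tilde\omega_L-\alpha^0\|\le n^{-5/6}$ for large $n$. By Lemma 3(b), with probability tending to one, $|\chi(x/n)|\le n^{1/6}$ for $|x|\le5n^{1/6}$. In this range Lemma 1 gives

$$|J_1(\alpha^0+x/n)|=|\mu|\sqrt n\,\frac{|\sin\pi x|}{\pi|x|}+O(n^{1/6}).$$

Since $\sin^2\pi x+\sin^2\pi(x+\tfrac12)=1$, the function in Step 4 satisfies

$$f(\alpha^0+x/n)=\frac{|\mu|\sqrt n}{\pi|x|}\big(1+O(n^{-1/6})\big)$$

at the two points used. Lemma 4 now gives $\|\hat\alpha-\alpha^0\|\ll1/n$. ∎

### B.3 Proofs of the lower bounds

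Constants here may also depend on $\sigma$. Condition on the internal randomness of the procedure and on all parameters except $\lambda$. Let $s_\lambda\in\mathbb R^n$ be the unknown component.

Each ordinate is a function of two real linear functionals of $s_\lambda+X$. Reveal these functionals and orthonormalise them in the order of use. The observations become

$$Y_i=U_i+\epsilon_i,\qquad U_i=\langle s_\lambda,v_i\rangle/\sigma,\qquad i=1,\dots,2K.$$

Here $v_i$ is a unit vector determined by $Y_1,\dots,Y_{i-1}$, and $\epsilon_i$ is standard normal and independent of $\lambda$ and the past. For a redundant functional we take $v_i=0$ and a dummy normal observation.

*Proof of Theorem 3.* We follow the information recursion of [9]. For a fixed unit vector $v$, Parseval's identity gives $E\langle s_\lambda,v\rangle^2\le8M^2$.

Let $\mathcal I_i$ be the mutual information between $\lambda$ and $(Y_1,\dots,Y_i)$. Bounding the conditional entropy of $Y_i$ by its cross-entropy with the Cauchy density gives

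$$\mathcal I_i-\mathcal I_{i-1}\le E\log\{\pi(1+Y_i^2)\}-\tfrac12\log(2\pi e)\le E\log(1+U_i^2)+O(1).$$

Now use the Donsker–Varadhan inequality $E_Pf\le \mathrm{KL}(P,P')+\log E_{P'}e^f$. Take $P$ to be the joint law of $\lambda$ and the past, and $P'$ the product of its marginals. Then

$$E\log(1+U_i^2)\le\mathcal I_{i-1}+\log(1+8M^2/\sigma^2).$$

Thus $\mathcal I_i\le2\mathcal I_{i-1}+O(1)$, and $\mathcal I_{2K}\ll4^K$. If the arguments are chosen in advance, then $EU_i^2\ll1$ and $\mathcal I_{2K}\ll K$.

An estimator independent of $\lambda$ is within $1/n$ of it with probability at most $4/n$. Fano's inequality therefore gives $\mathcal I_{2K}\ge\eta\log(n/4)-\log2$, and both claims follow. ∎

**Lemma 6.** *Let $V\subset\mathbb C^n$ be spanned by the vectors $(e(a_it))_{t\le n}$, $1\le i\le k$, where $k=o(n/\log n)$. Put*

$$S=\Big(\frac{k\log n}n\Big)^{1/2}\sum_{i=1}^k\frac1{\|\alpha-a_i\|}.$$

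*If $S\le1$ and $n$ is large, the projection of $(e(\alpha t))_{t\le n}$ on $V$ has Euclidean norm $O(S)$.*

*Proof.* Put $\delta_i=\|\alpha-a_i\|$, $T=\lfloor n/(2k)\rfloor$ and $\tau=2(\log n)/T$. Let $w_1,\dots,w_T$ be proportional to $(1-\tau)^s$, with sum one, and let $H(z)=1-\sum_s w_sz^s$. Then $H(1)=0$. Since $(1-\tau)^T\le n^{-2}$, on $|z|=1$ we have

$$|H(z)|=\Big|\frac{1-z}{1-(1-\tau)z}\Big|+O(n^{-2})\le1+O(\tau).$$

Partial summation gives

$$\Big|\sum_{s\ge t}w_se(s(a_i-\alpha))\Big|\le \frac{w_t}{\delta_i},\qquad 1\le t\le T. \tag{7}$$

In particular $H_i:=H(e(a_i-\alpha))=1+O(\tau/\delta_i)$, and $\sum_i\tau/\delta_i\ll\sqrt\tau$ is small. Define commuting filters by

$$(\mathcal F_iu)(t)=H_i^{-1}\Big\{u(t)-\sum_{s=1}^Tw_se(a_is)u(t-s)\Big\}.$$

On $\ell^2(\mathbb Z)$ the norm of $\mathcal F_i$ is at most $1+O(\tau/\delta_i)$. Its outputs on finitely supported inputs are orthogonal to $e(a_it)$.

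Let $u(t)=e(\alpha t)$ for $1\le t\le\lceil n/2\rceil$, and $u(t)=0$ elsewhere. The filter $\mathcal F_i$ fixes the untruncated exponential. So $\mathcal F_iu-u$ is a sum of two boundary terms, each with moduli given by the left side of (7) divided by $|H_i|$. As $\sum w_t^2\ll\tau$, its norm is $O(\sqrt\tau/\delta_i)$.

By telescoping, $\mathcal F_1\cdots\mathcal F_ku$ is within $O(S)$ of $u$. It is supported in $[1,n]$ and orthogonal to $V$, so the projection of $u$ on $V$ has norm $O(S)$. Reversing time gives the same bound for the remaining half of the exponential. ∎

*Proof of Theorem 4.* Let $P_0$ be the law under which $\alpha^0$ is drawn as before, but its component is omitted from the data. Under $P_0$ the arguments chosen by the procedure are independent of $\alpha^0$.

Apply Lemma 6 to these arguments and their negatives, with $k=2K$. With probability $1-O(k/n)$ all the distances $\|\alpha^0-a_i\|$ exceed $1/n$. Also $E\min(n,\|\alpha^0-a_i\|^{-1})\ll\log n$. Hence $S^2=O_P(k^3\log^3n/n)=o_P(1)$.

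The sum $\sigma^2\sum U_i^2$ is the squared norm of the projection of $s_{\alpha^0}$ on the measured subspace. So $\sum U_i^2\to0$ in $P_0$-probability. The likelihood ratio of the true law with respect to $P_0$ is

$$\exp\Big(\sum U_iY_i-\tfrac12\sum U_i^2\Big).$$

Given $\alpha^0$, the first sum is a $P_0$-martingale with predictable variation $\sum U_i^2$, so it also tends to zero in probability. The likelihood ratio tends to one, and Scheffé's lemma gives convergence in total variation. ∎

## Appendix C Multiple Component Chirp-like Model

*Proof of Theorem 5.* Apply Theorems 1 and 2 to every component, each with failure probability $\eta/(2p+2q)$. The steps of Section 3 add only a bounded number of ordinates.

The difference sets $\mathcal M_i(3)-\mathcal M_i(3)$ have measure $O(n^{-1/2})$. So, with probability tending to one, the $2p$ sets $\pm\alpha_j^0+\mathcal M_1(3)$ are pairwise disjoint. The same holds for the $2q+1$ sets $\mathcal M_2(3)$ and $\pm\beta_k^0+\mathcal M_2(3)$. By Lemma 3(c) we may also assume that the noise contributes at most $n^{1/4}$ to $J_1$ and $J_2$. On these events, after Step 1, list $i$ has a point within $\varepsilon_0n^{-i}$ of each corresponding parameter.

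Any $u$ can be written as $a/r+x/n^2$ with $(a,r)=1$, $r\le n$ and $|x|\le n/r$. If $u\notin\mathcal M_2(1)$, then $r$ or $|x|$ exceeds $n^{1/4}$. Lemmas 1 and 2(a) then give

$$\sup_\alpha|\Theta(\alpha,u)|\ll n^{3/8}. \tag{8}$$

Let $b$ belong to list 2, so that $b\notin\mathcal M_2(1)$. By (8), $n^{-1/2}|J_2(b)|=o(1)$ unless $b$ lies in one of the sets $\pm\beta_k^0+\mathcal M_2(1)$. In that case $b=\pm\beta_k^0+a/r+x/n^2$ with $(a,r)=1$ and $r,|x|\le n^{1/4}$, and

$$n^{-1/2}|J_2(b)|=|\nu_k|\,\frac{|G(0,a;r)|}r\,\Phi_2(x)+o(1).$$

The errors are uniform in $b$. The factor $|G|/r$ equals 1 for $r=1$, vanishes for $r=2$, and is at most $\sqrt{2/3}$ for $r\ge3$.

By (4), the point with the largest ordinate is therefore within $h_0n^{-2}$ of some $\pm\beta_k^0$. The set removed in Step 2 contains $\pm\beta_k^0+\mathcal M_2(1)$ and is contained in $\pm\beta_k^0+\mathcal M_2(3)$. The points near the other rates survive, so the argument can be repeated with the remaining components. Each rate is selected exactly once.

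The same argument applies to list 1. The chirps contribute $O(n^{3/8})$ to $J_1$ by (8). Also $\Theta(u,0)=O(1)$ outside $\mathcal M_1(1)$, and $|\Theta(x/n,0)|=\sqrt n\,\Phi_1(x)+O(1)$ inside it.

Finally, let $b=\pm\lambda+xn^{-i}$, with $|x|\le h_0$, be a selected point. Here $\lambda$ is a true parameter, and we write $A\ge1/M$ for the modulus of its amplitude. Use Lemma 1, Lemma 3(b) with $T=1$, and the evenness of $I_i$ and $\Phi_i$. Outside an event of probability $\eta/4$, for all components simultaneously,

$$I_i(\pm\lambda+zn^{-i})^{1/2}=A\sqrt n\,\Phi_i(z)+O_\eta(1),\qquad |z|\le2h_0.$$

The second term in Step 3 thus equals $\psi(x)+O_\eta(n^{-1/2})$, where

$$\psi(x)=\log\Phi_i(x+h_0)-\log\Phi_i(x-h_0).$$

By the choice of $h_0$, $\psi'$ is negative and bounded away from zero on $[-h_0,h_0]$. Hence $\hat x-x=O_\eta(n^{-1/2})$, and the returned value is within $O_\eta(n^{-i-1/2})$ of $\lambda$. The total failure probability is at most $3\eta/4+o(1)$. ∎
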